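\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\C}{\mathcal{C}}
\newcommand{\Cc}{\widehat{\mathcal{C}}}
\newcommand{\Rc}{\widehat{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Stwo}{\mathbf{\Sigma}^1_2}
\newcommand{\MA}{\mathrm{MA}(\aleph_1)}

\begin{document}

\title{Common Belief in Choquet Rationality in Infinite Games,\\ With and Without Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dominiak and Schipper (2019) characterize Choquet rationalizability by Choquet rationality and common belief in it, for finite games and continuous capacities. We remove both restrictions. With finitely many players, arbitrary measurable action sets and bounded measurable payoffs, the characterization holds at every finite and transfinite level, in every type space that is belief-complete for all capacities. Such spaces exist, and the universal one is among them. The surviving actions are described by a dominance test that takes polynomial time in finite games. Continuity of capacities cannot be retained, even for games with compact metric action sets and continuous payoffs. For these games and continuous capacities, the statement about common belief is false, and the statement about finite levels is independent of ZFC.
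\end{abstract}

\section{Introduction}

We study what rationality and common belief in rationality imply when players maximize Choquet expected utility (Schmeidler, 1989) and may have infinitely many actions. The closest paper is Dominiak and Schipper (2019). Their main theorem concerns finite games and the universal type space of continuous capacities. It identifies the actions that survive $k$ rounds of Choquet rationalizability with those played under $k$ levels of rationality and belief in rationality, and does the same in the limit. They regard continuity as a technical condition needed to obtain a rich type space.

Our main result, Theorem~\ref{main}, needs neither finiteness nor continuity. It covers all games with finitely many players and bounded measurable payoffs, all ordinal levels, and all type spaces that are belief-complete for arbitrary capacities. We construct such spaces, including one for each game in which the events expressing finite-level and common belief in rationality are measurable. We also replace the extended game of Dominiak and Schipper, which has exponential size, by a test with one inequality for each profile of the opponents (Theorem~\ref{dominance}). This builds on the finite decision problems of Ghirardato and Le Breton (2000).

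Theorem~\ref{cont} shows why the two restrictions should be dropped together. Suppose capacities must be continuous, action sets are compact metric, and payoffs are continuous. Then the characterization of common belief fails in a game with countably many actions. The characterization of the finite levels holds under Martin's Axiom $\MA$, but fails at level two under the axiom of constructibility $V=L$.

Epistemic foundations for general preferences go back to Epstein (1997), who treats finite games in the topological framework of Epstein and Wang (1996). Chen and Luo (2012) consider compact games with continuous, concave-like payoffs. Apt and Zvesper (2010) and Chen, Luo, and Qu (2016) allow arbitrary games, and realize the surviving actions in a suitably chosen model. In Theorem~\ref{main} the type space is any belief-complete one, and it may be fixed before the payoffs are known.

Countably additive beliefs behave differently. For them, the characterization holds in the universal space for compact games with continuous payoffs (Tan and Werlang, 1988) and, with transfinite elimination, for Polish games with bounded continuous payoffs (Arieli, 2010). But belief-completeness alone is insufficient even in finite games (Friedenberg and Keisler, 2021), and common belief can exclude actions that survive all finite rounds (Lipman, 1994). Zoble (2025, 2026) links the general case to measurable uniformization, and shows that it fails under $V=L$ for abstract coanalytic relations between actions and beliefs. Our counterexample under $V=L$ has the same outline as his. The new step is to encode a coanalytic relation in continuous payoffs on compact sets. For this we use the submeasures of Perovi\'c and Veli\v{c}kovi\'c (2018), which generalize Talagrand's (2008) solution of Maharam's problem.

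\section{Decision Theoretic Set-Up}

Let $(\Omega,\Sigma_\Omega)$ be a measurable space, whose measurable sets we call events. Products carry product $\sigma$-algebras and subsets carry trace $\sigma$-algebras. A \emph{capacity} is a monotone map $\nu:\Sigma_\Omega\to[0,1]$ with $\nu(\emptyset)=0$ and $\nu(\Omega)=1$. It is \emph{continuous} if it preserves limits of increasing and of decreasing sequences of events. It is \emph{convex} if $\nu(F\cup G)+\nu(F\cap G)\ge\nu(F)+\nu(G)$ for all events $F,G$, and \emph{concave} if the reverse inequality holds. We write $\C(\Omega)$ for the set of all capacities and $\Cc(\Omega)$ for the continuous ones. Both carry the $\sigma$-algebra generated by the maps $\nu\mapsto\nu(F)$.

The Choquet integral of a bounded measurable function $f$ is
\[
\int f\,d\nu=c+\int_c^\infty\nu(f\ge t)\,dt,\qquad\text{for any } c\le\inf f .
\]
It is monotone, positively homogeneous, $1$-Lipschitz for the supremum norm, and additive on comonotonic functions. It is subadditive when $\nu$ is concave (Schmeidler, 1986). For measurable $h$, the image of $\nu$ is $h\nu=\nu\circ h^{-1}$. For nonempty $S\subseteq\Omega$, the \emph{unanimity capacity} $\delta_S$ equals $1$ on events containing $S$ and $0$ on all others. It is convex, it is continuous when $S$ is finite, and $\int f\,d\delta_S=\inf_S f$.

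\begin{defin}[Belief]
An event $N$ is \emph{null} for $\nu$ if $\nu(F\cup N)=\nu(F)$ for all events $F$. The capacity $\nu$ \emph{believes} a set $E\subseteq\Omega$ if every event disjoint from $E$ is null.
\end{defin}

For measurable $E$ this is the notion of Dominiak and Schipper (2019, Proposition 1). We allow other sets because sets of best responses need not be measurable in infinite games.

\begin{lem}\label{basic}
\begin{itemize}
\item[(a)] $\nu$ believes $E$ if and only if $\nu(F)\le\nu(G)$ for all events with $F\cap E\subseteq G$. The rule $F\cap E\mapsto\nu(F)$ identifies the capacities that believe $E$ with $\C(E)$, and the continuous ones among them with $\Cc(E)$.
\item[(b)] If $\nu$ believes $E$, then it believes every superset of $E$, and $h\nu$ believes $h(E)$.
\item[(c)] $\C(\Omega)$ is compact under pointwise convergence. Belief in a given set, convexity and finite additivity are closed conditions, and each map $\nu\mapsto\int f\,d\nu$ is continuous.
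\end{itemize}
\end{lem}

\begin{proof}
(a) If $\nu$ believes $E$ and $F\cap E\subseteq G$, then $F\setminus G$ is null, so $\nu(F)\le\nu(G)$. For the converse, compare $F\cup N$ with $F$ when $N\cap E=\emptyset$. The identification follows. It respects continuity because a monotone sequence of traces is the trace of a monotone sequence of events.

(b) The first claim is immediate. For the second, an event disjoint from $h(E)$ has a preimage disjoint from $E$.

(c) All the conditions define closed subsets of $[0,1]^{\Sigma_\Omega}$. Continuity of the integral is clear for simple $f$, and follows in general by uniform approximation.
\end{proof}

\section{Choquet Rationalizability}

A \emph{game} has a finite set $I$ of at least two players, nonempty measurable spaces of actions $A_i$, and bounded payoff functions $u_i:A_i\times A_{-i}\to\mathbb R$ with each $u_i(a,\cdot)$ measurable. It is \emph{Borel} if the $A_i$ are standard Borel spaces and the $u_i$ are Borel. It is \emph{compact} if the $A_i$ are compact metric spaces with their Borel sets and the $u_i$ are continuous. An action is a \emph{best response} to $\nu\in\C(A_{-i})$ if it maximizes $\int u_i(b,\cdot)\,d\nu$ over $b\in A_i$.

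\begin{defin}[Choquet rationalizability]\label{defR}
Let $R_i^0=A_i$. Let $R_i^{\alpha+1}$ be the set of best responses to capacities that believe $R_{-i}^\alpha=\prod_{j\ne i}R_j^\alpha$. At limit ordinals take intersections.
\end{defin}

The sets decrease in $\alpha$ by Lemma~\ref{basic}(b). In a finite game, $R_i^k$ and $R_i^\omega$ are the sets $R_i^k$ and $R_i^\infty$ of Dominiak and Schipper.

\subsection{Iterative Threshold Dominance}

Fix $a\in A_i$ and $Y\subseteq A_{-i}$, and put $f=u_i(a,\cdot)$. For $y\in Y$ and $b\in A_i$ let
\[
Y(y)=\{y'\in Y:f(y')\ge f(y)\},\qquad w(b,y)=\inf_{y'\in Y(y)}u_i(b,y').
\]

\begin{defin}[Threshold dominance]
The action $a$ is \emph{threshold dominated on} $Y$ if there are a finitely supported probability $\sigma$ on $A_i$ and $\varepsilon>0$ such that
\begin{equation}\label{dom}
\sum_b\sigma(b)\,w(b,y)\ge f(y)+\varepsilon\quad\text{for all }y\in Y.
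\end{equation}
Let $D_i^0=A_i$, let $D_i^{\alpha+1}$ be the set of actions not threshold dominated on $D_{-i}^\alpha$, and take intersections at limits.
\end{defin}

In finite problems, the equivalence of (i) and (ii) below is due to Ghirardato and Le Breton (2000), as is the passage to belief functions and worst payoffs on sets of states. The separation argument is the classical one (see Pearce, 1984).

\begin{lem}\label{pearce}
The following are equivalent:
\begin{itemize}
\item[(i)] $a$ is a best response to a capacity that believes $Y$.
\item[(ii)] $a$ is a best response to a convex capacity that believes $Y$.
\item[(iii)] $a$ is not threshold dominated on $Y$.
\end{itemize}
\end{lem}

\begin{proof}
All three fail if $Y=\emptyset$, so let $Y\neq\emptyset$. Clearly (ii) implies (i).

Suppose that (\ref{dom}) holds and $\nu$ believes $Y$. Regard $\nu$ as a capacity on $Y$. The functions $w(b,\cdot)$ are nondecreasing functions of $f$, so they are measurable and comonotonic. Since $w(b,\cdot)\le u_i(b,\cdot)$,
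\[
\sum_b\sigma(b)\int u_i(b,\cdot)\,d\nu\ \ge\ \int\sum_b\sigma(b)w(b,\cdot)\,d\nu\ \ge\ \int f\,d\nu+\varepsilon .
\]
Hence $a$ is not a best response. Thus (i) implies (iii).

Assume (iii), and fix a finite nonempty $B\subseteq A_i$ and $\varepsilon>0$. The convex hull of the vectors $(w(b,y)-f(y))_{b\in B}$, $y\in Y$, meets $(-\infty,\varepsilon)^B$. Otherwise a separating hyperplane would have a nonnegative normal, and normalizing it would give (\ref{dom}). So some finitely supported probability $p$ on $Y$ satisfies $\sum_yp(y)(w(b,y)-f(y))<\varepsilon$ for all $b\in B$. The capacity $\nu=\sum_yp(y)\delta_{Y(y)}$ is convex, believes $Y$, and satisfies
\[
\int u_i(b,\cdot)\,d\nu\le\int f\,d\nu+\varepsilon\quad\text{for all }b\in B .
\]
As $B$ and $\varepsilon$ vary, these conditions define closed sets with the finite intersection property. Lemma~\ref{basic}(c) gives (ii).
\end{proof}

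\begin{theo}\label{dominance}
In every game, $R_i^\alpha=D_i^\alpha$ for all $i$ and $\alpha$. For a finite game given by a table of rational payoffs, these sets can be computed in polynomial time.
\end{theo}

\begin{proof}
The equality follows from Lemma~\ref{pearce} by induction. In a finite game, maximizing $\varepsilon$ subject to (\ref{dom}) is a linear program with $|A_i|+1$ variables and at most $|A_{-i}|$ dominance constraints. At most $\sum_i|A_i|$ rounds are needed.
\end{proof}

\subsection{Limit Stages}

\begin{lem}\label{single}
If $\alpha\ge1$ and $a\in R_i^\alpha$, then $a$ is a best response to a single convex capacity that believes $R_{-i}^\beta$ for every $\beta<\alpha$.
\end{lem}

\begin{proof}
For $\beta<\alpha$, consider the convex capacities that believe $R_{-i}^\beta$ and have $a$ as a best response. These sets are compact, decreasing in $\beta$, and nonempty by Lemma~\ref{pearce}. So they have a common point.
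\end{proof}

\begin{prop}\label{compact}
In a compact game, $R_i^\omega$ is nonempty and compact, and $R_i^\alpha=R_i^\omega$ for all $\alpha\ge\omega$.
\end{prop}

\begin{proof}
The map $(a,\nu)\mapsto\int u_i(a,\cdot)\,d\nu$ is jointly continuous, so $R_i^{k+1}$ is the projection of a compact set. It contains the best responses to point masses in $R^k_{-i}$. By induction all $R_i^k$ are nonempty and compact, and hence so is $R_i^\omega$.

Let $a\in R_i^\omega$, take $\nu$ from Lemma~\ref{single}, and define
\[
\nu'(F)=\inf\{\nu(U):U\text{ open},\ U\supseteq F\cap R_{-i}^\omega\}.
\]
Then $\nu'\le\nu$ on open sets. If $K$ is closed, an open set containing $K\cap R^\omega_{-i}$ contains some $K\cap R_{-i}^k$. Hence $\nu'\ge\nu$ on closed sets by Lemma~\ref{basic}(a). So $\nu'$ is a capacity that believes $R_{-i}^\omega$ and gives continuous functions the same integrals as $\nu$. Therefore $a\in R_i^{\omega+1}$.
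\end{proof}

\section{Common Belief in Choquet Rationality}

A \emph{type space} consists of nonempty measurable spaces $T_i$ and measurable maps $s_i:T_i\to A_i$ and $\tau_i:T_i\to\C(T_{-i})$. It is \emph{continuous} if every $\tau_i(t)$ is continuous. It is \emph{belief-complete} if each $(s_i,\tau_i)$ maps $T_i$ onto $A_i\times\C(T_{-i})$. A \emph{morphism} from $T$ to $T'$ consists of measurable maps $h_i:T_i\to T_i'$ with $s_i'\circ h_i=s_i$ and $\tau_i'(h_i(t))=h_{-i}\tau_i(t)$. A member of a class of type spaces is \emph{universal} for that class if every member has exactly one morphism to it.

The \emph{conjecture} of a type $t$ is $s_{-i}\tau_i(t)\in\C(A_{-i})$. The type is \emph{rational} if $s_i(t)$ is a best response to its conjecture, and it believes a set if $\tau_i(t)$ does.

\begin{defin}\label{defB}
Let $B_i^0=T_i$, and for $\alpha\ge1$ let
\[
B_i^\alpha=\{t\in T_i: t\text{ is rational and believes }B_{-i}^\beta\text{ for all }\beta<\alpha\}.
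\]
\emph{Choquet rationality and common belief in Choquet rationality} is the set $CBCR_i=B_i^\omega=\bigcap_kB_i^k$.
\end{defin}

For finite $k\geq 1$, $B_i^k$ is the set $B^kCR_i$ of Dominiak and Schipper.

\subsection{Rich Type Spaces}

The next proposition belongs to the topology-free tradition of Heifetz and Samet (1998). Its continuous half is due to Dominiak and Schipper, who rely on Ganguli, Heifetz, and Lee (2016). For the other half we use transfinite descriptions of beliefs, as Meier (2006) does for finitely additive probabilities. Pint\'er (2012), Galeazzi and Marti (2023), and Fukuda (2024) give related constructions. One proof covers both halves.

\begin{prop}\label{universal}
There are a type space $T^*$ that is universal for all type spaces and a type space $\widehat T$ that is universal for the continuous ones. The maps $(s_i,\tau_i)$ are measurable isomorphisms
\[
T_i^*\cong A_i\times\C(T^*_{-i}),\qquad \widehat T_i\cong A_i\times\Cc(\widehat T_{-i}).
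\]
In particular, $T^*$ is belief-complete.
\end{prop}

\begin{proof}
We construct $T^*$. For $\widehat T$, read ``continuous capacity'' throughout. For $\beta\le\omega_1$ define recursively
\[
H_i^\beta=A_i\times\prod_{\gamma<\beta}[0,1]^{\Sigma_{H_{-i}^\gamma}} .
\]
Write $H_i=H_i^{\omega_1}$, and let $\pi_\gamma:H_{-i}\to H_{-i}^\gamma$ be the projection. An event of $H_{-i}$ depends on countably many coordinates, so it equals $\pi_\gamma^{-1}(E)$ for some $\gamma<\omega_1$ and some event $E$. Say that $x\in H_i$ \emph{codes} a capacity $\mu$ on $H_{-i}$ if $x(\gamma,E)=\mu(\pi_\gamma^{-1}(E))$ for all $(\gamma,E)$. A point codes at most one capacity, and each capacity has exactly one code with a given action coordinate.

Call a family of sets $S_i\subseteq H_i$ \emph{closed} if every point of $S_i$ codes a capacity that believes $S_{-i}$. By Lemma~\ref{basic}(b), the playerwise union $(T_i^*)$ of all closed families is closed. Let $s_i$ be the action coordinate, and let $\tau_i(x)$ be the coded capacity, regarded as a capacity on $T_{-i}^*$. Both maps are measurable.

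Given a type space $(T_i',s_i',\tau_i')$, define measurable maps $h_i:T_i'\to H_i$ by recursion on $\gamma$. The action coordinate of $h_i(t)$ is $s_i'(t)$, and
\[
h_i(t)(\gamma,E)=\tau_i'(t)\big((\pi_\gamma\circ h_{-i})^{-1}(E)\big).
\]
Then $h_i(t)$ codes $h_{-i}\tau_i'(t)$, which believes $\prod_{j\neq i}h_j(T_j')$. So the ranges form a closed family, $T^*$ is nonempty, and $h$ is a morphism to $T^*$. Every morphism obeys the same recursion, so $h$ is unique.

Finally let $a\in A_i$ and $\mu\in\C(T_{-i}^*)$, and regard $\mu$ as a capacity on $H_{-i}$. Adding its code with action $a$ to $T_i^*$ leaves the family closed, so this code already lies in $T_i^*$. Hence $(s_i,\tau_i)$ is bijective. The coordinates of its inverse are the action and evaluation maps, so the inverse is measurable.
\end{proof}

\begin{rem}
Dominiak and Schipper report, without details, that belief-completeness is impossible without continuity. This is so if one also requires singletons to be events and every player has at least two actions. In that case distinct subsets have distinct unanimity capacities, which forces $|T_i|>|T_j|$ for all $i\ne j$. The definition of a type space does not require measurable singletons.
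\end{rem}

The sets $B_i^k$ need not be events in $T^*$. The next result shows that belief-completeness is compatible with applying belief to events only, up to and including common belief.

\begin{prop}\label{measurable}
Every game has a belief-complete type space in which all $B_i^k$ and $CBCR_i$ are events.
\end{prop}

\begin{proof}
Let $T'$ be the space $T^*$ built over the action sets $A_i\times\{0,1,\dots,\omega\}$. Call the second coordinate the label of a type, and let $L_i^k$ be the event that the label is at least $k$. Payoffs ignore labels. Call $t\in T_i'$ \emph{truthful} if, for every finite $k$,
\[
t\in L_i^{k+1}\iff t\text{ is rational and believes }L_{-i}^k .
\]
The $L^k_{-i}$ decrease. So for each $a\in A_i$ and $\mu\in\C(T'_{-i})$, exactly one label makes the corresponding type truthful.

Let $(T_i)$ be the largest family of sets of truthful types in which every member of $T_i$ believes $T_{-i}$. As before, it is the union of all such families. To see that the $T_i$ are nonempty, take a type space with one type per player, and label that type by the largest $\alpha\le\omega$ for which it lies in $B_i^\alpha$. The images in $T'$ are truthful and hold point masses on one another.

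By Lemma~\ref{basic}(a), $(T_i)$ is a type space over $(A_i)$. For $a\in A_i$ and $\mu\in\C(T_{-i})$, the truthful type with action $a$ and capacity $\mu$ lies in $T_i$ by maximality. So the space is belief-complete. By truthfulness and induction, $B_i^k=L_i^k\cap T_i$.
\end{proof}

\subsection{The Characterization}

\begin{theo}\label{main}
For every game and every belief-complete type space, in particular for $T^*$,
\[
s_i(B_i^\alpha)=R_i^\alpha=D_i^\alpha\quad\text{for all players $i$ and all ordinals $\alpha$.}
\]
In particular, $s_i(CBCR_i)=R_i^\omega$.
\end{theo}

\begin{proof}
The second equality is Theorem~\ref{dominance}. We prove the first by induction. It holds for $\alpha=0$ because $s_i$ is onto. Let $\alpha\ge1$, and assume it for all players and all $\beta<\alpha$.

If $t\in B_i^\alpha$, its conjecture believes $s_{-i}(B_{-i}^\beta)\subseteq R_{-i}^\beta$ for each $\beta<\alpha$. Hence $s_i(t)\in\bigcap_{\beta<\alpha}R_i^{\beta+1}=R_i^\alpha$. This inclusion holds in every type space.

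Conversely, let $a\in R_i^\alpha$ and take $\nu$ from Lemma~\ref{single}. For an event $F$ of $T_{-i}$ define
\begin{equation}\label{lift}
\mu(F)=\sup\big\{\nu(G):G\in\Sigma_{A_{-i}},\ s_{-i}^{-1}(G)\cap B_{-i}^\beta\subseteq F\text{ for some }\beta<\alpha\big\}.
\end{equation}
The function $\mu$ is monotone. If $s_{-i}^{-1}(G)\cap B_{-i}^\beta\subseteq s_{-i}^{-1}(G')$ for an event $G'$, then $G\cap R_{-i}^\beta\subseteq G'$ by the induction hypothesis, and so $\nu(G)\le\nu(G')$. Therefore $\mu(s_{-i}^{-1}(G'))=\nu(G')$. Thus $\mu$ is a capacity with $s_{-i}\mu=\nu$.

Let $\gamma<\alpha$ and $F\cap B_{-i}^\gamma\subseteq F'$. If $(G,\beta)$ is admissible for $F$ in (\ref{lift}), then $(G,\max\{\beta,\gamma\})$ is admissible for $F'$. So $\mu(F)\le\mu(F')$, and $\mu$ believes $B_{-i}^\gamma$ by Lemma~\ref{basic}(a). By belief-completeness some type has action $a$ and capacity $\mu$. It lies in $B_i^\alpha$.
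\end{proof}

Without continuity, belief in each of countably many sets does not imply belief in their intersection. So a type in $CBCR_i$ need not believe $CBCR_{-i}$. The theorem also covers this stronger requirement. The sets $B_i^\alpha$ are eventually constant, and types in the final set believe the opponents' final sets. The actions they play are exactly those that survive all transfinite rounds. In compact games this is again $R_i^\omega$, by Proposition~\ref{compact}.

\section{Common Belief with Continuous Capacities}

We now return to the space $\widehat T$ of Dominiak and Schipper. Define $\Rc_i^\alpha$ as in Definition~\ref{defR}, using only continuous capacities. The first half of the proof of Theorem~\ref{main} gives
\begin{equation}\label{easy}
s_i(B_i^\alpha)\subseteq\Rc_i^\alpha\subseteq R_i^\alpha
\end{equation}
in every continuous type space. In finite games $\Rc_i^\alpha=R_i^\alpha$.

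\begin{theo}\label{cont}
\begin{itemize}
\item[(i)] There is a compact two-player game with countable action sets such that $s_i(CBCR_i)\ne\Rc_i^\omega=R_i^\omega$ in every continuous type space.
\item[(ii)] Assume $\MA$. Then $s_i(B_i^k)=\Rc_i^k$ in $\widehat T$, for every Borel game, every $i$ and every finite $k$.
\item[(iii)] Assume $V=L$. Then there is a compact two-player game such that $s_1(B_1^2)\ne\Rc_1^2$ in every continuous type space.
\end{itemize}
Hence, if ZFC is consistent, it neither proves nor refutes that $s_i(B_i^k)=\Rc_i^k$ holds in $\widehat T$ for all compact games and all finite $k$.
\end{theo}

\subsection{Failure in the Limit}

\begin{proof}[Proof of Theorem~\ref{cont}(i)]
Both players choose from $S=\{y_n,z_n:n\ge1\}\cup\{\infty\}$, the one-point compactification of a countable discrete set. Put $V_0=\emptyset$, and for $n\geq1$ put
\[
C_n=\{z_1,\dots,z_n,y_n\},\qquad V_n=\{y_1,\dots,y_{n-1},z_n\}.
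\]
Against the opponent's action $b$, payoffs are
\[
u(\infty,b)=0,\qquad u(y_n,b)=\tfrac1n\mathbf 1[b\notin C_n],\qquad u(z_n,b)=-\tfrac1n\mathbf 1[b\notin V_{n-1}].
\]
They are continuous. For $n\ge1$, the set $V_n$ meets every $C_l$, so $\infty$ and $z_{n+1}$ are best responses to $\delta_{V_n}$. The action $y_1$ is a best response to $\delta_{\{y_2\}}$, and for $n\ge2$ the action $y_n$ is a best response to $\delta_{\{y_1,\dots,y_{n-1}\}}$.

The action $z_1$ is never a best response. Nor is $z_{n+1}$ when $\{z_n\}$ is null. Indeed, to do as well as $\infty$ it needs $\nu(V_n)=1$. Then $\nu(V_n\setminus\{z_n\})=1$, and $y_n$ earns $1/n>0$. By induction,
\[
\Rc_i^k=R_i^k=S\setminus\{z_1,\dots,z_k\}.
\]
In particular $\infty\in\Rc_i^\omega=R_i^\omega$.

Suppose a type in $CBCR_i$ plays $\infty$ with a continuous conjecture $\nu$. By (\ref{easy}), every $\{z_n\}$ is null. Comparing $\infty$ with $y_n$ gives $\nu(S\setminus C_n)=0$, and hence $\nu(S\setminus\{y_n\})=0$. So the sets $S\setminus\{y_n,y_{n+1},\dots\}$ have capacity zero. They increase to $S$, which contradicts continuity.
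\end{proof}

\subsection{Null Events of Continuous Capacities}

A \emph{submeasure} on an algebra of sets is a finite, monotone, subadditive function that vanishes at $\emptyset$. It is \emph{exhaustive} if it tends to zero along every disjoint sequence. A \emph{Maharam submeasure} is a submeasure on a $\sigma$-algebra that preserves limits of monotone sequences. Recall that the $\Stwo$ sets are the projections of coanalytic sets. Kechris (1995) is our reference for descriptive set theory. We use the following known results.

\begin{itemize}
\item[(F1)] Let $\Omega\subseteq2^\N$ be closed. An exhaustive submeasure on its clopen sets extends to a Maharam submeasure on its Borel sets. (Its metric completion is a Maharam algebra, see Fremlin, 2012, Section 393; then apply the Loomis--Sikorski theorem.) As with measures, a Maharam submeasure $m$ on the Borel sets is outer regular, the pseudometric $m(E\triangle F)$ is complete, and the clopen sets are dense in it.
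\item[(F2)] A $\sigma$-complete Boolean algebra carries a strictly positive Maharam submeasure if it is weakly distributive and its nonzero elements are a countable union of sets without infinite disjoint subfamilies (Todorcevic, 2004).
\item[(F3)] For each $\gamma<\omega_1$ there are $\varepsilon>0$ and an exhaustive submeasure $m$ on the clopen subsets of $2^\N$ with the following property. In the well-founded order of reverse inclusion on finite disjoint families of clopen sets with $m\ge\varepsilon$, the empty family has rank greater than $\gamma$ (Perovi\'c and Veli\v{c}kovi\'c, 2018). Passing to $\min\{1,m/\varepsilon\}$, we may assume $\varepsilon=m(2^\N)=1$.
\item[(F4)] Let $J$ be a $\sigma$-ideal of Borel sets in a Polish space. Suppose $J$ is \emph{ccc}, that is, every disjoint family of Borel sets outside $J$ is countable. Then each member of the $\sigma$-algebra generated by the analytic sets lies between two Borel sets whose difference is in $J$ (Marczewski's theorem; Kechris, 1995, Section 29).
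\item[(F5)] A $\Stwo$ relation contains the graph of a function with the same domain which is itself $\Stwo$. Every $\Stwo$ set is a union of $\aleph_1$ Borel sets (Kechris, 1995, Section 38).
\end{itemize}

Let $\Omega$ be a standard Borel space. Identify it with a closed subset of $2^\N$ by a Borel isomorphism, and list the clopen algebra as $\mathcal A=\{F_1,F_2,\dots\}$. For $\nu\in\Cc(\Omega)$ define
\[
\psi_\nu(E)=\sum_n2^{-n}\big[\nu(F_n\cup E)-\nu(F_n\setminus E)\big].
\]
This is measurable in $\nu$. Note that continuity gives $\nu(E_n)\to\nu(E)$ whenever the indicator functions converge pointwise.

\begin{lem}\label{null}
Let $\nu\in\Cc(\Omega)$.
\begin{itemize}
\item[(a)] An event $E$ is null if and only if $\psi_\nu(E)=0$. For each $\varepsilon>0$, every disjoint family of events with $\psi_\nu\ge\varepsilon$ is finite. The null events form a ccc $\sigma$-ideal.
\item[(b)] Some Maharam submeasure $m$ vanishes exactly on the null events. Moreover, $m(E_n\triangle E)\to0$ implies $\nu(E_n)\to\nu(E)$.
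\end{itemize}
\end{lem}

\begin{proof}
(a) The events $F$ with $\nu(F\cup E)=\nu(F\setminus E)$ form a monotone class, which gives the first claim. The function $\psi_\nu$ is monotone and preserves limits of monotone sequences. So for disjoint $E_n$ we have $\psi_\nu(E_n)\le\psi_\nu(\bigcup_{l\ge n}E_l)\to0$. This gives the second claim and the chain condition. Countable unions of null events are null by continuity.

(b) Null changes do not affect $\psi_\nu$. So by (a), the algebra of events modulo null events satisfies the last hypothesis of (F2). For weak distributivity, let $E$ be non-null and let $(E_{n,l})_l$ be a countable partition of $\Omega$ for each $n$. By continuity we can choose $l_1,l_2,\dots$ successively so that
\[
\psi_\nu\Big(E\cap\bigcap_{n\le r}\bigcup_{l\le l_n}E_{n,l}\Big)>\psi_\nu(E)/2\quad\text{for all }r.
\]
The intersection over all $r$ is a non-null part of $E$ that meets only finitely many cells of each partition. Now (F2) gives $m$.

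If $m(E_n\triangle E)\to0$, every subsequence has a further subsequence along which these numbers are summable. Along it the indicators converge outside a null event, so $\nu(E_n)\to\nu(E)$.
\end{proof}

\begin{lem}\label{coding}
\begin{itemize}
\item[(a)] Restriction to $\mathcal A$ is a measurable isomorphism of $\Cc(\Omega)$ with a $\Stwo$ subset of $[0,1]^{\mathcal A}$.
\item[(b)] Assume $\MA$. If $\nu\in\Cc(\Omega)$ believes the union of an increasing sequence $(E_\xi)_{\xi<\omega_1}$ of Borel sets, then it believes some $E_\xi$.
\end{itemize}
\end{lem}

\begin{proof}
(a) By the monotone class theorem, the values on $\mathcal A$ determine a continuous capacity and generate the $\sigma$-algebra of $\Cc(\Omega)$. We claim that a monotone normalized $v\in[0,1]^{\mathcal A}$ extends to a continuous capacity if and only if
\begin{quote}
there is an exhaustive submeasure $m$ on $\mathcal A$ such that $v(C_n)$ converges for every $m$-Cauchy sequence $(C_n)$ in $\mathcal A$.
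\end{quote}
The requirement on the pair $(m,v)$ is coanalytic, so the claim proves (a).

Necessity follows from Lemma~\ref{null}(b) and the completeness in (F1). For sufficiency, extend $m$ by (F1), and put $\nu(E)=\lim v(C_n)$ for clopen $C_n$ with $m(C_n\triangle E)\to0$. Interlacing two such sequences shows that $\nu$ is well defined and extends $v$. A diagonal choice of approximations shows that $\nu$ is continuous for the pseudometric of $m$, and hence along monotone sequences. If $C_n\to E$, $C_n'\to E'$ and $E\subseteq E'$, then $C_n\cap C_n'\to E$. So $\nu$ is monotone.

(b) By the chain condition there is $\xi$ such that $E_\eta\setminus E_\xi$ is null for all $\eta$. We apply the usual Martin--Solovay argument to the submeasure $m$ of Lemma~\ref{null}(b). Fix $\varepsilon>0$, and order the open sets $U$ with $m(U)<\varepsilon$ by reverse inclusion. Each contains a clopen $C$ with $m(U\setminus C)<(\varepsilon-m(C))/2$. Two conditions with the same $C$ are compatible, so the order is ccc. By outer regularity, the conditions containing $E_\eta\setminus E_\xi$ are dense for each $\eta$.

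By $\MA$ some filter meets all these dense sets. Its union is open and, by the Lindel\"of property, is the union of an increasing sequence of conditions. So it has submeasure at most $\varepsilon$. Intersecting over $\varepsilon=1/n$ gives a null event $N$ containing every $E_\eta\setminus E_\xi$. The complement of $E_\xi\cup N$ is disjoint from $\bigcup_\eta E_\eta$, so it is null. Hence $\nu$ believes $E_\xi$.
\end{proof}

\subsection{Finite Levels under Martin's Axiom}

\begin{proof}[Proof of Theorem~\ref{cont}(ii)]
By (\ref{easy}) it suffices to prove the following by induction on $k$. The set $\Rc_i^k$ is an increasing union of Borel sets $E_{i,\xi}$, $\xi<\omega_1$, and there are measurable maps $e_{i,\xi}:E_{i,\xi}\to B_i^k$ with $s_i(e_{i,\xi}(a))=a$. For $k=0$, send $a\in A_i$ to the type with action $a$ and a fixed point mass.

Assume the claim for $k$. Let $\Gamma_\xi$ be the set of $(a,\nu)\in A_i\times\Cc(A_{-i})$ such that $a$ is a best response to $\nu$ and $\nu$ believes $E_{-i,\xi}=\prod_{j\ne i}E_{j,\xi}$. By Lemma~\ref{coding}(b), $\Rc_i^{k+1}$ is the union of the projections of the $\Gamma_\xi$.

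Each $\Gamma_\xi$ is $\Stwo$ under the identification of Lemma~\ref{coding}(a). Indeed, belief in $E_{-i,\xi}$ is the measurable condition $\psi_\nu(A_{-i}\setminus E_{-i,\xi})=0$. For Borel $F\subseteq A_i\times A_{-i}$ with sections $F_a$, the map $(a,\nu)\mapsto\nu(F_a)$ is measurable by the monotone class theorem. Hence $(a,\nu)\mapsto\int u_i(a,\cdot)\,d\nu$ is measurable, and it extends to a Borel function on $A_i\times[0,1]^{\mathcal A}$. Maximizing this function in $a$ is a coanalytic condition.

By (F5), $\Gamma_\xi$ contains $\aleph_1$ Borel graphs whose domains cover its projection. By the Lusin--Souslin theorem, each is the graph of a Borel map $a\mapsto\nu_a$ with a Borel domain. Regard $\nu_a$ as a capacity on $E_{-i,\xi}$, and send $a$ to the type with action $a$ and capacity $e_{-i,\xi}\nu_a$. This map is measurable by Proposition~\ref{universal}. The type has conjecture $\nu_a$ and believes $B_{-i}^k$, so it lies in $B_i^{k+1}$.

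We have covered $\Rc_i^{k+1}$ by $\aleph_1$ Borel subsets, each with a map of the required kind. List them in order type $\omega_1$ and take the unions of initial segments. These unions are countable, so the maps can be patched together measurably.
\end{proof}

\subsection{Failure at Level Two under Constructibility}

Let $X=Y=2^\N$, let $\lambda$ be the coin-tossing measure on $X$, and let $\N^*=\{1,2,\dots,\infty\}$ be the one-point compactification. The next lemma is a theorem of ZFC.

\begin{lem}\label{game}
Let $P\subseteq X\times Y$ be coanalytic and the graph of a partial function $\varphi$. There are a compact two-player game with $A_2=X\sqcup\N^*$ and a continuous map $q:A_1\to Y$ with these properties.
\begin{itemize}
\item[(a)] Every $x\in\operatorname{dom}\varphi$ is a best response to a continuous capacity.
\item[(b)] If $x\in X$ is a best response to $\nu\in\Cc(A_1)$, then $x\in\operatorname{dom}\varphi$ and $q^{-1}(\varphi(x))$ is not null for $\nu$.
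\item[(c)] Some $a^*\in A_1$ is a best response to $\lambda$, but not to any continuous capacity that believes a countable set.
\end{itemize}
\end{lem}

\begin{proof}
By the normal form of coanalytic sets, there are trees $\Theta(x,y)\subseteq\N^{<\N}$ such that $(x,y)\in P$ exactly when $\Theta(x,y)$ has no infinite branch, and each set $\{(x,y):p\in\Theta(x,y)\}$ is clopen. Let $Z$ be the space of antichains of $\N^{<\N}$, a closed subset of $2^{\N^{<\N}}$. Put $A_1=X\times Y\times Z\times\N^*$, with typical element $a_1=(x',y,z,l)$, and $q(a_1)=y$. For Borel $\sigma:Y\to\N^{<\N}$ let
\[
G_\sigma=\{a_1:\sigma(y)\in\Theta(x',y)\setminus z\}.
\]
List the locally constant maps as $\sigma_1,\sigma_2,\dots$. Each $G_{\sigma_n}$ is clopen. List the clopen subsets of $A_2$ of $\lambda$-measure at most $1/2$ as $U_1,U_2,\dots$. With $d$ a compatible metric on $X$, set
\[
u_2(x,a_1)=-d(x,x'),\qquad u_2(n,a_1)=\tfrac1n\mathbf 1[a_1\in G_{\sigma_n}],\qquad u_1(a_1,a_2)=\tfrac1l\big(\mathbf 1[a_2\in U_l]-\tfrac12\big).
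\]
The last two expressions are zero for $n=\infty$ and $l=\infty$, respectively. The payoffs are continuous.

(a) The tree $\Theta=\Theta(x,\varphi(x))$ is well-founded. Take $m$ from (F3), with $\gamma$ the rank of $\Theta$. By recursion on the length of $p\in\Theta$, choose clopen sets $W_p$ with $m(W_p)=1$ as follows. The sets attached to the initial segments of $p$, including $p$ itself, are to be disjoint and to form a family whose rank is at least the rank of $p$ in $\Theta$. This is possible because a family of rank greater than $\beta$ has a one-element extension of rank at least $\beta$.

Extend $m$ by (F1). Then $\bar m(F)=1-m(2^\N\setminus F)$ is a continuous capacity. Let $\nu$ be its image under the map
\[
r\longmapsto\big(x,\varphi(x),\{p\in\Theta:r\in W_p\},\infty\big)
\]
from $2^\N$ to $A_1$. The preimage of $G_\sigma$ is empty or is the complement of some $W_p$, so $\nu(G_\sigma)=0$. Thus $x$ and all actions in $\N^*$ earn zero, and no action earns more.

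(b) The action $x$ earns at most zero and $\infty$ earns zero. So $x$ earns zero, and $\nu(d(x,x')\le\varepsilon)=1$ for every $\varepsilon>0$. By continuity, $H=\{a_1:x'=x\}$ has capacity one. Also $\nu(G_{\sigma_n})=0$ for all $n$. The maps $\sigma$ with $\nu(G_\sigma)=0$ are closed under pointwise sequential limits, with $\N^{<\N}$ discrete. Hence they include all Borel maps.

The Borel sets $N\subseteq Y$ with $q^{-1}(N)$ null form a ccc $\sigma$-ideal $J$. Suppose that the section $P_x$, which has at most one point, lies in $J$. For $y\notin P_x$, the Jankov--von Neumann theorem selects a branch $b(y)$ of $\Theta(x,y)$, measurably for the $\sigma$-algebra generated by the analytic sets. By (F4), $b$ is Borel outside some $N\in J$ that contains $P_x$. Let $\rho_n(y)$ be the first $n$ terms of $b(y)$ for $y\notin N$, and the empty sequence for $y\in N$.

An antichain contains at most one node of a branch. So every point of $H\setminus q^{-1}(N)$ lies in $G_{\rho_n}$ for all large $n$. Therefore
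\[
1=\nu\big(H\setminus q^{-1}(N)\big)\le\lim_{k}\nu\Big(\bigcap_{n\ge k}G_{\rho_n}\Big)=0 .
\]
This contradiction shows that $P_x\notin J$, which is (b).

(c) Take any $a^*$ with $l=\infty$. It is a best response to $\nu$ exactly when $\nu(U_l)\le1/2$ for all finite $l$, and $\lambda$ satisfies this. A continuous capacity that believes a countable set gives some finite set a value above $1/2$. Every finite set lies in some $U_l$.
\end{proof}

\begin{rem}
By Kond\^o's uniformization theorem, every $\Stwo$ subset of $X$ is the domain of such a $\varphi$. So it equals $\Rc_2^1\cap X$ in some compact game, whereas $R_2^1$ is always compact. Continuity of capacities thus restricts behavior already at the first level.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{cont}(iii)]
There is a coanalytic set $C\subseteq Y$ with no perfect subset such that every constructible real is hyperarithmetic in some member of $C$ (Guaspari, Kechris, and Sacks; see Kechris, 1975). Apply Kond\^o's theorem to the coanalytic relation ``$y\in C$ and $x$ is hyperarithmetic in $y$''. Under $V=L$ this gives a total function $\varphi:X\to Y$ with coanalytic graph $P$. Every analytic subset of $P$ is countable. Indeed, its projection to $Y$ is countable by the perfect set theorem, and only countably many reals are hyperarithmetic in a given one.

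Take the game of Lemma~\ref{game}. By (a), $X\subseteq\Rc_2^1$. So $a^*\in\Rc_1^2$ by (c).

We first find measurable maps $g_n:\Cc(A_1)\to Y$ such that every $y$ with $q^{-1}(y)$ non-null for $\nu$ is among the $g_n(\nu)$. By Lemma~\ref{null}(a), these points form the union of the finite sets
\[
K_r(\nu)=\{y:\psi_\nu(q^{-1}(y))\ge1/r\},\qquad r=1,2,\dots
\]
By K\H{o}nig's lemma and continuity of $\psi_\nu$, the set $K_r(\nu)$ meets a cylinder $V$ exactly when $V$ contains cylinders $V'$ of arbitrarily large length with $\psi_\nu(q^{-1}(V'))\ge1/r$. This is a measurable condition on $\nu$. Add a fixed point to each $K_r(\nu)$ to make it nonempty. The Kuratowski--Ryll-Nardzewski theorem then gives countably many measurable selections that are dense in each of these finite sets, and so exhaust it. Collecting them over $r$ gives the $g_n$.

Now fix a continuous type space. Define the measurable map $h:T_2\to A_2\times Y^\N$ by
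\[
h(t)=\big(s_2(t),(g_n(s_1\tau_2(t)))_n\big),
\]
and let $Q_n=\{(x,(y_l)_l):(x,y_n)\in P\}$. By Lemma~\ref{game}(b),
\[
h(B_2^1)\subseteq(\N^*\times Y^\N)\cup\bigcup_nQ_n .
\]
Let $t_1\in B_1^2$. The continuous capacity $\mu=h\tau_1(t_1)$ believes the set on the right. By (F4) and Lemma~\ref{null}(a), each $Q_n$ contains a Borel set $Q_n'$ such that $Q_n\setminus Q_n'$ lies in a $\mu$-null event. The image of $Q_n'$ under $(x,(y_l)_l)\mapsto(x,y_n)$ is an analytic subset of $P$, hence countable. So $\mu$ believes $M\times Y^\N$ for some countable $M\subseteq A_2$, and the conjecture of $t_1$ believes $M$. By Lemma~\ref{game}(c), $s_1(t_1)\ne a^*$.
\end{proof}

\section{Common Belief in Ambiguity Attitudes}

Convex and concave capacities express ambiguity aversion and ambiguity love. Dominiak and Schipper compare the corresponding elimination procedures in finite games. The proof of Theorem~\ref{main} yields their epistemic counterparts in all games in our sense.

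Define $B_i^{\mathrm{conv},\alpha}$ and $B_i^{\mathrm{conc},\alpha}$ as in Definition~\ref{defB}, adding to rationality the requirement that $\tau_i(t)$ be convex or concave, respectively. Define $S_i^\alpha$ in the same way as $D_i^\alpha$, with $u_i(b,y)$ in place of $w(b,y)$ in (\ref{dom}). In a finite game this is ordinary iterated strict dominance.

\begin{cor}
For every game, every belief-complete type space, every player $i$ and every ordinal $\alpha$,
\[
s_i(B_i^{\mathrm{conv},\alpha})=R_i^\alpha\qquad\text{and}\qquad s_i(B_i^{\mathrm{conc},\alpha})=S_i^\alpha .
\]
\end{cor}

\begin{proof}
We repeat the induction of Theorem~\ref{main}. If $(G,\beta)$ and $(G',\beta')$ are admissible in (\ref{lift}) for $F$ and $F'$, then $G\cup G'$ and $G\cap G'$, with $\max\{\beta,\beta'\}$, are admissible for $F\cup F'$ and $F\cap F'$. So $\mu$ is convex when $\nu$ is. Lemma~\ref{single} supplies a convex $\nu$, which proves the first equality.

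A concave type has a concave conjecture, whose integral is subadditive. If the conjecture believes $S_{-i}^\beta$, its best responses therefore lie in $S_i^{\beta+1}$. This gives one inclusion in the second equality.

For the other, let $a\in S_i^\alpha$ with $\alpha\ge1$. Repeat the proofs of Lemmas~\ref{pearce} and~\ref{single} with $u_i(b,y)$ in place of $w(b,y)$ and $\delta_{\{y\}}$ in place of $\delta_{Y(y)}$. They give a finitely additive $\nu$ that believes every $S_{-i}^\beta$, $\beta<\alpha$, and has $a$ as a best response. The capacity $\mu$ in (\ref{lift}) is convex. Its dual $F\mapsto1-\mu(T_{-i}\setminus F)$ is concave, believes the same sets, and also has image $\nu$. The type with this capacity and action $a$ lies in $B_i^{\mathrm{conc},\alpha}$.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
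\item Apt, K. R. and J. A. Zvesper (2010). The role of monotonicity in the epistemic analysis of strategic games. arXiv:1010.5595.
\item Arieli, I. (2010). Rationalizability in continuous games. \emph{J. Math. Econ.} 46.
\item Chen, Y.-C. and X. Luo (2012). An indistinguishability result on rationalizability under general preferences. \emph{Econ. Theory} 51.
\item Chen, Y.-C., X. Luo, and C. Qu (2016). Rationalizability in general situations. \emph{Econ. Theory} 61.
\item Dominiak, A. and B. C. Schipper (2019). Common belief in Choquet rationality and ambiguity attitudes -- extended abstract. \emph{TARK 2019}, arXiv:1907.09102.
\item Epstein, L. G. (1997). Preference, rationalizability and equilibrium. \emph{J. Econ. Theory} 73.
\item Epstein, L. G. and T. Wang (1996). ``Beliefs about beliefs'' without probabilities. \emph{Econometrica} 64.
\item Fremlin, D. H. (2012). \emph{Measure Theory}, Vol. 3, second edition.
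\item Friedenberg, A. and H. J. Keisler (2021). Iterated dominance revisited. \emph{Econ. Theory} 72.
\item Fukuda, S. (2024). The existence of universal qualitative belief spaces. \emph{J. Econ. Theory}.
\item Galeazzi, P. and J. Marti (2023). Choice structures in games. arXiv:2304.11575.
\item Ganguli, J., A. Heifetz, and B. S. Lee (2016). Universal interactive preferences. \emph{J. Econ. Theory} 162.
\item Ghirardato, P. and M. Le Breton (2000). Choquet rationality. \emph{J. Econ. Theory} 90.
\item Heifetz, A. and D. Samet (1998). Topology-free typology of beliefs. \emph{J. Econ. Theory} 82.
\item Kechris, A. S. (1975). The theory of countable analytical sets. \emph{Trans. Amer. Math. Soc.} 202.
\item Kechris, A. S. (1995). \emph{Classical Descriptive Set Theory}. Springer.
\item Lipman, B. L. (1994). A note on the implications of common knowledge of rationality. \emph{Games Econ. Behav.} 6.
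\item Meier, M. (2006). Finitely additive beliefs and universal type spaces. \emph{Ann. Probab.} 34.
\item Pearce, D. G. (1984). Rationalizable strategic behavior and the problem of perfection. \emph{Econometrica} 52.
\item Perovi\'c, \v{Z}. and B. Veli\v{c}kovi\'c (2018). Ranks of Maharam algebras. \emph{Adv. Math.} 330, arXiv:1608.02468.
\item Pint\'er, M. (2012). Type spaces with non-additive beliefs. Working paper.
\item Schmeidler, D. (1986). Integral representation without additivity. \emph{Proc. Amer. Math. Soc.} 97.
\item Schmeidler, D. (1989). Subjective probability and expected utility without additivity. \emph{Econometrica} 57.
\item Talagrand, M. (2008). Maharam's problem. \emph{Ann. of Math.} 168.
\item Tan, T. C.-C. and S. R. C. Werlang (1988). The Bayesian foundations of solution concepts of games. \emph{J. Econ. Theory} 45.
\item Todorcevic, S. (2004). A problem of von Neumann and Maharam about algebras supporting continuous submeasures. \emph{Fund. Math.} 183.
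\item Zoble, S. (2025). Hierarchies of beliefs and measurable uniformizations. arXiv:2512.01862.
\item Zoble, S. (2026). The epistemic representation principle. arXiv:2612.41186.
\end{list}}

\end{document}
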